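\documentclass[10pt,a4paper]{amsart}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\scp}[2]{\langle #1,#2\rangle}
\newcommand{\A}{\mathsf{A}}
\newcommand{\Sm}{\mathsf{S}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\err}{\operatorname{err}}
\newcommand{\T}{\intercal}

\title[Worst-case rates for multi-view reconstruction]{Worst-case convergence rates for multi-view image reconstruction with polyhedral priors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Puy and Vandergheynst proved that their algorithm for joint registration and reconstruction of occluded images converges, but gave no rate. We bound its worst-case rate from both sides, for images of $n$ pixels, $p\le n/2500$ unknown translation parameters, and cubic interpolation. For all sensing matrices and polyhedral convex priors, every bounded run is within $O(k^{-1/(N-2)})$ of its limit after $k$ iterations, with $N\le(200\,n/p)^p$. Conversely, we construct data for which the algorithm converges to the unique global minimizer with a registration error of exact order $k^{-1/(N-2)}$, where $N\ge(n/(1000\,p))^p$. Such data exist for identity sensing with the $\ell_1$-norm of the pixels as prior, and for suitable pixel masks with any $\ell_1$ analysis norm as prior. The examples are not generic and use three calibrated views. When their contrast is small, the slow rate occurs from the usual zero initial images and an open set of initial translations.
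\end{abstract}

\maketitle

\section{Introduction}

When a scene is measured from several viewpoints whose positions are poorly known, the images and the geometric transformations have to be estimated together. Puy and Vandergheynst \cite{PV} proposed an alternating descent method for this task, which also accounts for occlusions. Their main theorem states that, for semi-algebraic models, every bounded sequence of estimates converges to a critical point.

It is natural to try to add a rate to this theorem, and the model gives some reasons for optimism. For fixed transformations and an $\ell_1$ prior, the problem in the images is convex and piecewise quadratic. Each view has only a few transformation parameters, which enter through piecewise polynomials of low degree, and the views interact only through a common background. One might therefore expect a linear rate, or at least a power law whose exponent depends only on the interpolation kernel.

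We show that no such improvement exists, even for translations of fully observed images. The background can transmit a high power of one translation parameter to the next, and these powers multiply. We also show that this mechanism is essentially the worst possible.

\subsection{Problem formulation}

We use the model of \cite{PV}. Images are vectors indexed by a square grid $G\subset\mathbb{Z}^2$ of $n$ pixels. The unknowns are a background $x_0$, foregrounds $x_1,\dots,x_l$, and transformation parameters $\theta_1,\dots,\theta_l$. Given sensing matrices $\A_j$, measurements $y_j$, a convex prior $f$ and $\kappa>0$, one minimizes
\begin{equation}\label{eq:L}
L(x,\theta)=f(x)+\kappa\sum_{j=1}^l Q_j(x,\theta_j)+i_\Theta(\theta),\qquad
Q_j=\norm{\A_j(\Sm(\theta_j)x_0+x_j)-y_j}^2 .
\end{equation}
Here $\Sm$ is the interpolation matrix and $i_\Theta$ is the indicator function of a compact box. A coordinate of $\theta$ is \emph{free} if its lower and upper bounds differ. A view without free coordinates is \emph{calibrated}. We collect the $p\ge1$ free coordinates in a vector $t$, identify $\theta$ with $t$, and write $\sum_jQ_j=\norm{\A(t)x-y}^2$.

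For the translation $(s,s')$, the entries of $\Sm$ are $\Sm_{uv}=\phi(u_1+s-v_1)\,\phi(u_2+s'-v_2)$. As in \cite{PV}, $\phi$ is the cubic kernel of Keys \cite{Keys}. It is even, vanishes outside $(-2,2)$, and satisfies, for $0\le s\le1$,
\begin{equation}\label{eq:keys}
\begin{aligned}
\phi(s+1)&=-\tfrac12s(1-s)^2, &\qquad \phi(s)&=1-\tfrac52s^2+\tfrac32s^3,\\
\phi(s-1)&=\tfrac12s+2s^2-\tfrac32s^3, & \phi(s-2)&=-\tfrac12s^2(1-s).
\end{aligned}
\end{equation}
These four weights sum to $1$, and their absolute values sum to $1+s(1-s)$.

We call \emph{Algorithm 1} the method of \cite{PV}. It starts from $x^0=0$ and some $t^0\in\Theta$, and repeats two steps.
\begin{enumerate}
\item Take $x^{k+1}$ minimizing $L(x,t^k)+\frac12\lambda_x^k\,h_\mu(\Psi^\T(x-x^k))$. Here $\Psi\Psi^\T=\mathsf I$, and the Huber function $h_\mu(\alpha)$ is the sum over $i$ of $\alpha_i^2/(2\mu)$ if $|\alpha_i|<\mu$, and of $|\alpha_i|-\mu/2$ otherwise.
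\item For each view, add to $\theta_j^k$ the feasible increment $\delta$ that minimizes the model $\scp{\nabla_{\theta_j}Q_j}{\delta}+\frac12\scp{\delta}{(\mathsf H_j+2^i\lambda_\theta\mathsf I)\delta}$. The gradient and the Gauss--Newton matrix $\mathsf H_j\succeq0$ are evaluated at $(x^{k+1},\theta_j^k)$. The integer $i\ge1$ is the smallest for which the change in $Q_j$ is at most the value of the model minus $\frac12\lambda_\theta\norm{\delta}^2$.
\end{enumerate}
Throughout, $\Psi$ and $\mu>0$ are arbitrary, and $\lambda_x^k,\lambda_\theta$ lie in a fixed compact subset of $(0,\infty)$.

\subsection{Related works}

The convergence proof of \cite{PV} follows the approach of Attouch \emph{et al.} \cite{ABRS,ABS}. In this approach, rates come from the Kurdyka--{\L}ojasiewicz inequality with exponent $1-1/N$,
\begin{equation}\label{eq:KL}
|L(w)-L(w^*)|^{1-1/N}\le C\operatorname{dist}(0,\partial L(w))\quad\text{for all $w\in\operatorname{dom}L$ near $w^*$}.
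\end{equation}
For $N>2$ it gives an error $O(k^{-1/(N-2)})$ \cite{AB,FGP}. The difficulty is to find $N$, and to decide whether an algorithm is really that slow.

For known transformations the situation is favorable. Least squares with an $\ell_1$ penalty has $N=2$ \cite{BNPS}, and linear rates hold for strongly convex motion-compensated reconstruction \cite{DTE}. For unknown transformations, other descent methods such as PALM \cite{BST} have been used \cite{BE}, but we know of no estimate of $N$ adapted to the problem. The general effective bounds, due to D'Acunto and Kurdyka \cite{DK} for the gradient inequality of a polynomial and to Basu and Mohammad-Nezhad \cite{BM} for pairs of semi-algebraic functions, are exponential in the number of variables. Here that number is $(l+1)n+p$. Sharp exponents have recently been obtained for matrix factorization by Josz and Ouyang \cite{JO} and by Elhishi \emph{et al.} \cite{ERA}. In the latter work, the worst $N$ is twice the number of factors.

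Large exponents classically come from the system $t_2=t_1^d,\ \dots,\ t_p=t_{p-1}^d,\ t_p^d=0$; see \cite{Sol} and \cite[Example 1]{BM}. We borrow this pattern. The work lies in producing it inside \eqref{eq:L}, where the degree is fixed and where, with identity sensing, one chooses only the observed images and the box. Our upper bound combines the description of {\L}ojasiewicz exponents by a normalized blow-up, due to Lejeune-Jalabert and Teissier \cite{LT}, with a degree count of Ein and Lazarsfeld \cite{EL}.

\subsection{Main contribution and organization of the paper}

Consider translations, the Keys kernel, polyhedral priors and $n\ge2500\,p$. We prove that the worst-case value of $N$, both in \eqref{eq:KL} and in the rate $k^{-1/(N-2)}$ of bounded runs of Algorithm~1, satisfies
\begin{equation}\label{eq:main}
\Big(\frac{n}{1000\,p}\Big)^p\le N\le\Big(\frac{200\,n}{p}\Big)^p .
\end{equation}
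The worst case is taken over the number of views, sensing matrices, priors, boxes, data and initial translations. For fixed $p$, it is thus of exact order $n^p$. The lower bound uses specially constructed data of small contrast and three calibrated views. It already holds for identity sensing with a pixelwise $\ell_1$ prior. With pixel masks, it holds for every $\ell_1$ analysis norm, including the wavelet priors of \cite{PV}.

Section \ref{sec:construction} describes the examples. Section \ref{sec:convergence} states the two theorems, proves the lower bound, and discusses its scope. We conclude in Section \ref{sec:conclusion}. The proof of the upper bound is in the appendix.

\subsection{Notations and definitions}

The norm $\norm{\cdot}$ is Euclidean and $\mathbf 1$ is the constant image equal to one. We write $\partial L$ for the limiting subdifferential and $|\partial L|(w)=\operatorname{dist}(0,\partial L(w))$. A proper convex function is \emph{polyhedral} if its epigraph is a polyhedron. The letters $c,C$ denote positive constants that may change from line to line. They may depend on the dimensions, the prior, $\kappa$ and the parameters of the algorithm. In Sections \ref{sec:construction} and \ref{sec:proof} they never depend on the contrast $\varepsilon$ introduced below. The notation $a\asymp b$ means that $a/b$ stays between two positive constants.

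\section{A family of slowly converging instances}\label{sec:construction}

Fix an odd $l\ge5$, an integer $1\le p\le2(l-3)$, and an integer $M\ge1$ such that
\begin{equation}\label{eq:size}
\lceil\sqrt p\,\rceil\,(12M+11)+4\le\sqrt n .
\end{equation}
Set
\[
W=12M,\qquad d=6M^2,\qquad N=2(2d)^p=2(12M^2)^p,\qquad h=1/(6l).
\]
Views $1,2,3$ are calibrated. Among the translation coordinates of the other views, choose any $p$, call them $t_1,\dots,t_p$, and fix the rest at $0$. We take $\Theta=[-h,h]^p$ and treat two settings.
\begin{itemize}
\item[(A)] All $\A_j$ are the identity, and $f(x)=\sum_{j=0}^l\norm{x_j}_1$.
\item[(B)] $f(x)=\sum_{j=0}^l\norm{\Phi x_j}_1$ for a prescribed injective matrix $\Phi$, and the $\A_j$ are diagonal matrices with entries in $\{0,1\}$, specified below.
\end{itemize}

Two ratios of interpolation weights drive the construction. For $|s|\le h$, let
\[
\rho(s)=-\frac{\phi(s-2)}{\phi(s)},\qquad \psi(s)=\frac{\phi(s-1)}{\phi(s)} .
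\]
By \eqref{eq:keys}, $\rho(s)=s^2/(2+2s-3s^2)$ for $s\ge0$, and $\rho(s)=0$ for $s\le0$. Moreover $\psi(0)=0$ and $\psi'\ge2/5$. Hence $\gamma(s)=\psi^{-1}(\rho(s)^d)$ defines a Lipschitz map from $[-h,h]$ to $[0,h]$. Its restriction to $[0,h]$ is analytic, endpoints included, and satisfies $\gamma(s)\asymp s^{2d}$. The data will enforce $t_{i+1}=\gamma(t_i)$ for $i<p$, and $\rho(t_p)^d=0$.

\subsection{The background image}

We define an image $X(t)$ for each $t\in\Theta$. By \eqref{eq:size}, the grid contains $p$ disjoint square tiles of $12M+11$ pixels per side that avoid the two outermost rows and columns on each side. In each tile we use coordinates in $\{-3,\dots,W+7\}^2$. In tile $i$, the axes are ordered so that $t_i$ is a translation along the first one. For $i<p$, let $e\in\{(1,0),(0,1)\}$ be the direction of $t_{i+1}$ in these coordinates.

The \emph{active} pixels of tile $i$ are listed below, with $\rho=\rho(t_i)$, $\rho^0=1$ and $0\le m<M$. At all other pixels, $X(t)$ is zero.
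\[
\begin{array}{l|l|l|l|l}
 &\text{positive pixel}&\text{negative pixel}&|X(t)|&\text{range}\\ \hline
\text{rails}&(W-2a,\,12m)&(W-2a,\,12m+3)&\rho^{6Mm+a}&0\le a\le6M\\
\text{wires}&(6a-3,\,12m+6)&(6a,\,12m+9)&\rho^{6M(m+1)}&0\le a\le2M\\
\text{outputs}&(W,W)&(W-3,W+3)&\rho^d&\\
\text{markers}&(W-3,W+3)+e&(W,W)+e&1&\text{only if }i<p
\end{array}
\]
Thus a signal starts with the value $1$ at $(W,0)$. It runs leftwards along a rail and is multiplied by $\rho$ every two pixels. A wire then carries it back to the start of the next rail. Let $\sigma$ be the image equal to $1$ at the positive pixels, to $-1$ at the negative pixels, and to $0$ elsewhere. The map $X$ is Lipschitz and $\norm{X(t)}_\infty\le1$.

\subsection{The tests}

A \emph{test} prescribes a target value for one pixel of a translated background.

\emph{Fixed tests} use the translation $(\frac12,\frac12)$. Each reads a square $[a,a+3]\times[a',a'+3]$, which we name by its corner $(a,a')$. The weights are the tensor square of $(-1,9,9,-1)/16$, so the four corners have weight $1/256$. We use the following squares.
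\begin{itemize}
\item[(a)] The square $(W,-3)$, and the square named by each marker. Each contains exactly one active pixel, namely $(W,0)$ or that marker.
\item[(b)] The squares $(W-2a,12m)$, $0\le a\le 6M$. If $\Sigma_a$ is the sum of the two rail pixels of indices $(m,a)$, and $\Sigma_{-1}=0$, the active pixels contribute $(\Sigma_a-9\Sigma_{a-1})/256$.
\item[(c)] For each $m$, the squares $(-3,12m+3)$, then $(3a,12m+6)$ for $-1\le a<4M$, then $(W,12m+9)$; and finally the square $(W-3,W)$. Apart from markers, each contains exactly two active pixels. These lie at corners and have opposite values in $X(t)$. In the order given, the squares link the end of a rail, through the wire, to the start of the next rail or to the two outputs.
\item[(d)] In tile $p$ only, the square $(W-6,W+3)$. Its only active pixel is the negative output.
\end{itemize}
The values that (a)--(c) read on $X(t)$ do not depend on $t$, and we take them as targets. Test (d) has target $0$, and reads $-\rho(t_p)^d/256$ on $X(t)$.

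\emph{Moving tests} belong to the views $j\ge4$ and have target $0$. A moving test at the pixel $u$ reads only the window $u+[-2,2]^2$. Below, $s'$ is the other translation coordinate of the view concerned. Note that $\phi\ge0.99$ on $[-h,h]$.
\begin{itemize}
\item[(e)] In tile $i$, the view containing $t_i$ is tested at all rail pixels with $a\ge1$. If $\zeta_0,\dots,\zeta_{6M}$ are the values along one rail and $\zeta_{6M+1}=0$, the active pixels contribute
\begin{equation}\label{eq:rail}
\phi(s')\big[\phi(t_i-2)\,\zeta_{a-1}+\phi(t_i)\,\zeta_a+\phi(t_i+2)\,\zeta_{a+1}\big].
\end{equation}
This vanishes on $X(t)$. Indeed, $\phi(t_i+2)=0$ if $t_i\ge0$, while $\phi(t_i-2)=\zeta_a=\zeta_{a+1}=0$ if $t_i<0$.
\item[(f)] In tile $i<p$, the view containing $t_{i+1}$ is tested at both outputs. Each window contains one output and the adjacent marker. On $X(t)$ these tests read $\pm\phi(s')\phi(t_{i+1})\,[\rho(t_i)^d-\psi(t_{i+1})]$.
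\item[(g)] In tile $1$, the view containing $t_1$ is tested at $(W+2,0)$ and $(W+2,3)$. On $X(t)$ these tests read $\pm\phi(s')\phi(t_1+2)$, which vanishes exactly when $t_1\ge0$.
\end{itemize}
The moving tests come in pairs, and the two windows of a pair carry opposite patterns in $X(t)$.

For $0\le s\le h$, define $t^\circ(s)$ by $t_1^\circ=s$ and $t^\circ_{i+1}=\gamma(t_i^\circ)$, and put $\xi_0^\circ(s)=X(t^\circ(s))$. The pair $(\xi_0^\circ(s),t^\circ(s))$ passes every test except (d), which it misses by
\begin{equation}\label{eq:miss}
\rho(t_p^\circ(s))^d/256\asymp s^{N/2}.
\end{equation}

\subsection{The measurements}

For a \emph{contrast} $0<\varepsilon\le1$, the data are
\begin{equation}\label{eq:data}
y_j=\varepsilon\,b_j+\nu_j/(2\kappa),\qquad j=1,\dots,l,
\end{equation}
with $b_j$ and $\nu_j$ chosen as follows.

\emph{Setting} (A). Let $\theta_1=0$ and $\theta_2=\theta_3=(\frac12,\frac12)$. Views $2$ and $3$ both carry all the fixed tests. Put $\nu_1=\sigma$ and $b_1=2\sigma$. For $j\ge2$, put $\nu_j=(-1)^j\mathbf 1$, and let $b_j$ equal the target at each test of view $j$ and $2(-1)^j$ elsewhere. The untested pixels will be explained as occlusions. Since interpolation preserves the sum of an image supported away from the border, the $\ell_1$ cost of these occlusions will carry no information on $t$.

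\emph{Setting} (B). Let $\theta_1=\theta_3=0$ and $\theta_2=(\frac12,\frac12)$. View $2$ carries the fixed tests, and view $3$ tests every inactive pixel with target $0$. For $j\ge2$, the mask $\A_j$ keeps the tested pixels, $b_j$ contains the targets and is zero elsewhere, and $\nu_j=0$. Let $\A_1=\mathsf I$.

To choose $b_1$ and $\nu_1$ in setting (B), consider the cones $\mathcal C_\omega=\{x:\omega_i(\Phi x)_i\ge0\text{ for all }i\}$, where $\omega$ has entries $\pm1$. Those with non-empty interior cover $\R^n$. By analyticity, each entry of $\Phi\xi_0^\circ(s)$ has a constant sign for small $s>0$. So one cone $\mathcal C_\omega$ with non-empty interior contains $\xi^\circ_0(s)$ for all small $s\ge0$. Put $\nu_1=\Phi^\T\omega$, and choose $b_1$ such that $b_1+[-1,1]^n\subset\mathcal C_\omega$.

In both settings, write $x=\varepsilon\xi$ and $z=(\xi,t)$. Expanding the squares in \eqref{eq:L} gives, for $t\in\Theta$,
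\begin{equation}\label{eq:F}
L(\varepsilon\xi,t)=L^*+\varepsilon^2F(z),\qquad F(z)=\kappa\norm{r(z)}^2+\varepsilon^{-1}P(z),
\end{equation}
where $L^*$ does not depend on $z$, and
\[
r(z)=\A(t)\xi-b,\qquad P(z)=f(\xi)-\scp{\nu}{\A(t)\xi}.
\]
We set $F=+\infty$ for $t\notin\Theta$. Neither $r$ nor $P$ depends on $\varepsilon$. The next proposition shows that $F$ has a narrow and extremely flat valley.

\begin{proposition}\label{prop}
Let $\err(z)=\norm{r(z)}+P(z)$. In both settings, there are a polyhedral cone $\K$ and an analytic curve $z^\circ(s)=(\xi^\circ(s),t^\circ(s))$, $0\le s\le h$, such that the following statements hold for all $\xi$ and all $t\in\Theta$.
\begin{enumerate}
\item $P\ge0$ and $\norm{\nabla_tP}\le CP$. Moreover $P=0$ on $\K\times\Theta$.
\item $\norm{r(z^\circ(s))}\le Cs^{N/2}$, and $\xi^\circ(s)\in\K$ for all small $s\ge0$.
\item $\norm{\xi}\le C(1+\err(z))$. If $t_1<0$, then $\err(z)>0$. If $t_1\ge0$, then
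\begin{equation}\label{eq:errorbound}
\norm{z-z^\circ(t_1)}+t_1^{N/2}\le C\err(z).
\end{equation}
\end{enumerate}
\end{proposition}

\begin{proof}
\emph{First two points in setting} (A). With $\nu_0=\sum_{j\ge1}\Sm(\theta_j)^\T\nu_j$, we have
\begin{equation}\label{eq:P}
P=\sum_{j=0}^l\sum_{v\in G}\big(|\xi_j(v)|-\nu_j(v)\xi_j(v)\big).
\end{equation}
The contributions of views $2$ and $3$ to $\nu_0$ cancel, and $l-3$ is even, so
\[
\nu_0=\sigma+\sum_{j=4}^l(-1)^j\big(\Sm(\theta_j)^\T\mathbf 1-\mathbf 1\big).
\]
Each term of the sum vanishes on the tiles, because the weights sum to one. At any other pixel, it is bounded by the total absolute value of the non-central weights, which is at most $(1+h)^2-(1-\frac52h^2)^2\le3h$. Hence $\nu_0=\sigma$ at active pixels, and $|\nu_0|\le3hl=\frac12$ at inactive ones.

All terms of \eqref{eq:P} are therefore non-negative. Only those with $j=0$ and $v$ inactive depend on $t$, and each of them is at least $|\xi_0(v)|/2$. This proves the first point, with $\K$ defined as follows: $\xi_0$ and $\xi_1$ vanish at inactive pixels, $\sigma\xi_0\ge0$ and $\sigma\xi_1\ge0$ pixelwise, and $(-1)^j\xi_j\ge0$ for $j\ge2$.

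For $j\ge1$, let $\xi_j^\circ$ be $0$ at the tests of view $j$, and $b_j-\Sm(\theta_j^\circ)\xi_0^\circ$ elsewhere. Since $\norm{\Sm\xi_0^\circ}_\infty\le(5/4)^2<2$, we have $\xi^\circ\in\K$. The residual $r(z^\circ)$ is supported on test (d), so \eqref{eq:miss} gives the second point.

\emph{First two points in setting} (B). Here
\[
P=\sum_{j=0}^1\big(\norm{\Phi\xi_j}_1-\scp{\omega}{\Phi\xi_j}\big)+\sum_{j=2}^l\norm{\Phi\xi_j}_1
\]
does not depend on $t$. Take $\K=\mathcal C_\omega\times\mathcal C_\omega\times\{0\}$, $\xi_1^\circ=b_1-\xi_0^\circ$, and $\xi_j^\circ=0$ for $j\ge2$. Again $r(z^\circ)$ is supported on test (d).

\emph{Third point.} Write $\approx$ for equality up to $C\err(z)$. In setting (B), injectivity of $\Phi$ gives $\xi_j\approx0$ for $j\ge2$. So $(\xi_0,t)$ passes all tests up to $C\err(z)$, and in particular $\xi_0\approx0$ at inactive pixels.

In setting (A), $\xi_0\approx0$ at inactive pixels by \eqref{eq:P}. At a test $u$ of view $j$, we have the one-sided bound
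\[
(-1)^j\big(\Sm(\theta_j)\xi_0-b_j\big)(u)=(-1)^jr_j(u)-(-1)^j\xi_j(u)\le\err(z).
\]
Views $2$ and $3$ supply both sides for the fixed tests. For a pair of moving tests, we obtain both sides as soon as $\xi_0$ is known to carry opposite patterns, up to $C\err(z)$, in the two windows. We only use moving tests in that situation, so the rest of the argument covers both settings.

By (a), $\xi_0\approx X(t)$ at $(W,0)$ and at the markers. By (b) and induction on $a$, the two rails of each pair are opposite up to $C\err(z)$. The tests (e) can therefore be used. Given $\zeta_0$, the expressions \eqref{eq:rail} form a linear system in $\zeta_1,\dots,\zeta_{6M}$. It is diagonally dominant, uniformly in $t$, because $|\phi(t_i\pm2)|\le h^2/2$. Thus, if $\xi_0\approx X(t)$ at the start of a rail, the same holds along both rails of the pair. By (c), it then holds along the wire and at the start of the next rail, or at the outputs. Induction on $m$ yields
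\[
\xi_0\approx X(t).
\]
Each foreground either satisfies $\xi_j\approx0$ or is given by
\begin{equation}\label{eq:fore}
\xi_j=r_j+b_j-\Sm(\theta_j)\xi_0 .
\end{equation}
This proves the bound on $\norm\xi$. Tests (g), (f) and (d) now give
\[
\phi(t_1+2)\approx0,\qquad t_{i+1}\approx\gamma(t_i)\quad(i<p),\qquad\rho(t_p)^d\approx0 .
\]
The first relation shows that $\err(z)>0$ if $t_1<0$. If $t_1\ge0$, the second gives $t\approx t^\circ(t_1)$, hence $\xi_0\approx\xi_0^\circ(t_1)$. The third and \eqref{eq:miss} then give $t_1^{N/2}\approx0$. Finally $r(z^\circ(t_1))\approx0$, and comparing \eqref{eq:fore} at $z$ and at $z^\circ(t_1)$ completes the proof of \eqref{eq:errorbound}.
\end{proof}

\section{Convergence analysis}\label{sec:convergence}

\subsection{Main results}

\begin{theorem}\label{th:lower}
Let $l\ge5$ be odd, let $1\le p\le2(l-3)$ and $M\ge1$ satisfy \eqref{eq:size}, and put $N=2(12M^2)^p$. Fix $\kappa>0$ and the parameters of Algorithm~1. For the instances of Section \ref{sec:construction}, in setting {\rm(A)} or {\rm(B)}, the following statements hold.
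\begin{enumerate}
\item For every $\varepsilon\in(0,1]$, $L$ has a unique global minimizer $(x^*,t^*)$, and $t^*=0$. Inequality \eqref{eq:KL} fails at this point for every exponent smaller than $1-1/N$.
\item There are $\varepsilon_0>0$ and a non-empty open set $U\subset\Theta$ such that, for $\varepsilon\le\varepsilon_0$, Algorithm~1 started from $x^0=0$ and any $t^0\in U$ converges to $(x^*,t^*)$, with
\begin{equation}\label{eq:rates}
\norm{t^k-t^*}\asymp k^{-1/(N-2)},\qquad L(x^k,t^k)-L(x^*,t^*)\asymp k^{-N/(N-2)}
\end{equation}
as $k\to\infty$. The implied constants may depend on $\varepsilon$ and on the run.
\item For every $\varepsilon\in(0,1]$, the same conclusion holds for a non-empty open set of starting points $(x^0,t^0)$.
\end{enumerate}
\end{theorem}

The upper bound is not restricted to translations.

\begin{theorem}\label{th:upper}
Let $f$ be polyhedral, and let $l$, the $\A_j$ and $y$ be arbitrary. Assume that $\Sm$ is differentiable with a locally Lipschitz derivative, and that at each point it equals one of finitely many polynomial matrices of degree at most $D$, where $D\ge1$. Put
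\[
\bar N=1+(4D)^p\binom{n+2p}{p}.
\]
Then \eqref{eq:KL} holds with $N=\bar N$ at every point of $\operatorname{dom}L$. Every bounded run of Algorithm~1 converges to a critical point, with distance $O(k^{-1/(\bar N-2)})$ to its limit and objective gap $O(k^{-\bar N/(\bar N-2)})$.
\end{theorem}

Both proofs use the algorithm only through the two inequalities below. They are essentially those of \cite{PV}. We include the argument because we need uniform constants, and because \cite{PV} assumes a $\mathcal C^2$ kernel, whereas the second derivative of the Keys kernel has jumps. Let $\Delta_k=\norm{(x^{k+1},t^{k+1})-(x^k,t^k)}$.

\begin{lemma}\label{lem:descent}
Assume that $\Sm$ has a locally Lipschitz derivative. Then $L$ does not increase along a run of Algorithm~1, whatever its starting point. If $\norm y\le R$ and $\norm{x^k}\le R$ for all $k$, then
\begin{equation}\label{eq:descent}
c\,\Delta_k^2\le L(x^k,t^k)-L(x^{k+1},t^{k+1}),\qquad|\partial L|(x^{k+1},t^{k+1})\le C\Delta_k,
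\end{equation}
where $c$ and $C$ depend on the data and on the run only through $R$.
\end{lemma}

\begin{proof}
The search in the second step stops at the latest when $(2^i-1)\lambda_\theta$ exceeds the Lipschitz constant of $\nabla_{\theta_j}Q_j$. Comparing each step with the zero increment shows that $L$ decreases by at least
\[
\tfrac12\lambda_x^k\,h_\mu(\Psi^\T(x^{k+1}-x^k))+\tfrac12\kappa\lambda_\theta\norm{t^{k+1}-t^k}^2 .
\]
The first inequality follows, since $h_\mu(\alpha)\ge\norm\alpha^2/(2\max(\mu,\norm\alpha))$ and $\Psi^\T$ is an isometry.

Next, $\norm{\nabla h_\mu(\alpha)}\le\norm\alpha/\mu$, and the matrices $\mathsf H_j+2^i\lambda_\theta\mathsf I$ are bounded in terms of $R$. The optimality conditions of the two steps thus give elements of $\partial_xL(x^{k+1},t^k)$ and of $\kappa\nabla_t\sum_jQ_j(x^{k+1},\theta_j^k)+\partial i_\Theta(t^{k+1})$ of norm at most $C\Delta_k$. Replacing $t^k$ by $t^{k+1}$ in the gradients changes them by at most $C\Delta_k$.
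\end{proof}

We also use the following case of \cite[Theorems 1 and 4]{FGP}, for $L$ lower semicontinuous and continuous on its closed domain. If \eqref{eq:KL} holds at every point of the domain, a bounded sequence satisfying \eqref{eq:descent} converges to a critical point. If a sequence satisfying \eqref{eq:descent} converges to a point where \eqref{eq:KL} holds with $N>2$, its distance to the limit is $O(k^{-1/(N-2)})$ and its objective gap is $O(k^{-N/(N-2)})$. For Theorem \ref{th:upper}, it therefore remains to prove \eqref{eq:KL}. This is done in Appendix \ref{app}.

\subsection{Proof of the lower bound}\label{sec:proof}

We work in the set $\{F\le\kappa\norm b^2+1\}$, which contains all points $(0,t)$ with $t\in\Theta$. On this set, $\err\le\sqrt{F/\kappa}+\varepsilon F\le C\sqrt F$. By Proposition \ref{prop}, the set is bounded uniformly in $\varepsilon$, and
\begin{equation}\label{eq:growth}
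\norm{z-z^\circ(t_1)}+t_1^{N/2}\le C\sqrt{F(z)},\qquad\norm{z-z^\circ(0)}\le CF(z)^{1/N}\qquad\text{if }t_1\ge0 .
\end{equation}
We first show that the walls of the valley are steep, and that its floor has no critical point of small positive height.

\begin{lemma}\label{lem:slope}
There are constants $\eta_0,C_1>0$, independent of $\varepsilon$, such that if $t_1\ge0$ and $0<F(z)\le\eta_0$, then
\begin{align}
|\partial F|(z)&\ge c\,F(z)^{1/2}&&\text{if }F(z)\ge C_1t_1^N,\label{eq:wall}\\
|\partial F|(z)&\ge c\,F(z)^{1-1/N}&&\text{in all cases}.\label{eq:floor}
\end{align}
\end{lemma}

\begin{proof}
Write $s=t_1$, $F=F(z)$ and $z^\circ=z^\circ(s)$. Let $\mathsf J$ be the Jacobian of $r$ at $z$, and let $v\in\partial F(z)$. By \eqref{eq:growth}, $s$ is small when $\eta_0$ is small. For every $z'\in\K\times\Theta$, the convexity of $P$ in $\xi$ and the first point of Proposition \ref{prop} give
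\begin{align}
\scp v{z'-z}&\le2\kappa\scp{r(z)}{\mathsf J(z'-z)}+\varepsilon^{-1}\big(P(\xi',t)-P(z)+\scp{\nabla_tP(z)}{t'-t}\big)\nonumber\\
&\le-F+\kappa\norm{r(z)+\mathsf J(z'-z)}^2+CF\norm{z'-z}.\label{eq:key}
\end{align}
Since $r$ has a Lipschitz derivative on bounded sets, \eqref{eq:growth} yields
\begin{equation}\label{eq:taylor}
r(z)+\mathsf J(z^\circ-z)=r(z^\circ)+O(F).
\end{equation}

Take first $z'=z^\circ$. The right-hand side of \eqref{eq:key} is at most $-F+C(s^N+F^{3/2})$. This is at most $-F/2$ if $F\ge C_1s^N$, with $C_1$ large and $\eta_0$ small. As $\norm{z'-z}\le C\sqrt F$, we obtain \eqref{eq:wall}.

For \eqref{eq:floor}, we also move along the valley. Let $z''=z^\circ-(2s/N)\dot z^\circ$, where the dot denotes $d/ds$. Its $t$-component is $O(s)$, so it lies in $\Theta$. Let $\ell\ge0$ be one of the finitely many linear inequalities defining $\K$. Either $\ell(\xi^\circ(s))$ vanishes identically, or it equals $\alpha s^q(1+O(s))$ with $\alpha>0$ and $q$ a non-negative integer. In the latter case,
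\[
\ell(\xi'')=\alpha s^q\big(1-2q/N+O(s)\big).
\]
This is non-negative for small $s$ if $q<N/2$, and is $O(s^{N/2+1})$ if $q\ge N/2$. The distance to a polyhedron is at most a constant times the largest violation of its inequalities \cite{Hof}. Hence there is $z'\in\K\times\Theta$ with $\norm{z'-z''}\le Cs^{N/2+1}$.

The analytic function $r^\circ(s)=r(z^\circ(s))$ is $O(s^{N/2})$, so $r^\circ-(2s/N)\dot r^\circ=O(s^{N/2+1})$. Moreover $\mathsf J\dot z^\circ=\dot r^\circ+O(\sqrt F)$. Together with \eqref{eq:taylor} and \eqref{eq:growth}, this gives
\[
\norm{r(z)+\mathsf J(z'-z)}\le C(F+s\sqrt F),\qquad\norm{z'-z}\le CF^{1/N}.
\]
For small $\eta_0$, the right-hand side of \eqref{eq:key} is again at most $-F/2$, and \eqref{eq:floor} follows.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:lower}]
By Proposition \ref{prop}, $F$ is non-negative and vanishes exactly at $z^\circ(0)$. This gives the unique minimizer.

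Consider a run starting in the sublevel set above. Put $F_k=F(x^k/\varepsilon,t^k)$ and $s_k=t_1^k$. Lemma \ref{lem:descent} applies with constants independent of $\varepsilon$. Since $|\partial L|\ge\varepsilon^2|\partial F|$ by \eqref{eq:F}, it gives
\begin{equation}\label{eq:scaled}
\Delta_k^2\le C\varepsilon^2(F_k-F_{k+1}),\qquad F_k-F_{k+1}\ge c\,\varepsilon^2\,|\partial F|(x^{k+1}/\varepsilon,t^{k+1})^2 .
\end{equation}
Call the step from $k$ to $k+1$ \emph{steep} if \eqref{eq:wall} applies at its endpoint. Then $F_k-F_{k+1}\ge c\varepsilon^2F_{k+1}$, hence $F_k-F_{k+1}\ge c\varepsilon^2F_k$ with a smaller $c$. A steep step therefore satisfies
\begin{equation}\label{eq:steep}
\Delta_k\le C\varepsilon\,\frac{F_k-F_{k+1}}{\sqrt{F_k-F_{k+1}}}\le C\big(\sqrt{F_k}-\sqrt{F_{k+1}}\big).
\end{equation}
Call an index $k$ \emph{good} if $0<s_k<\eta$ and $F_k<\eta s_k^2$. Here $\eta$ is a sufficiently small constant, independent of $\varepsilon$, with $\eta^3\le\min(\eta_0,1)$.

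\emph{Step 1: good indices recur.} Let $k$ be good, and let $k'$ be the first later index with $s_{k'}\le s_k/2$. It exists. Otherwise \eqref{eq:floor} would apply at all later indices, so \eqref{eq:scaled} would force $F$ to tend to $0$, and \eqref{eq:growth} would force $t_1$ to tend to $0$.

For small $\eta$, every step after $k$ has length at most $C\sqrt{F_k}\le s_k/8$. In particular $s_{k'}\ge s_k/4$. By \eqref{eq:steep}, the steep steps between $k$ and $k'$ also have total length at most $s_k/8$, so some step between $k$ and $k'$ is not steep. The first such step ends at a point where $t_1\le5s_k/4$. Hence
\[
F_{k'}\le C_1(5s_k/4)^N\le5^NC_1\,s_{k'}^N .
\]
If $5^NC_1\eta^{N-3}\le1$, which we may assume as $N\ge24$, the index $k'$ is good.

\emph{Step 2: one good index implies \eqref{eq:rates}.} Iterating Step 1 gives good indices $k_0<k_1<\cdots$ with $s_{k_i}/4\le s_{k_{i+1}}\le s_{k_i}/2$, and with $F_{k_i}\le Cs_{k_i}^N$ for $i\ge1$. Also $s_k>0$ for all $k\ge k_0$. For $i\ge1$, the Cauchy--Schwarz inequality and \eqref{eq:scaled} give
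\[
\tfrac14s_{k_i}^2\le(k_{i+1}-k_i)\sum_{k_i\le k<k_{i+1}}\Delta_k^2\le C\varepsilon^2k_{i+1}\,s_{k_i}^N .
\]
For $k_{i+1}\le k<k_{i+2}$, it follows that
\[
s_k\ge\tfrac12s_{k_{i+1}}\ge\tfrac18s_{k_i}\ge c\,(\varepsilon^2k)^{-1/(N-2)} .
\]
As $F_k\ge cs_k^N$, both lower bounds in \eqref{eq:rates} hold.

Conversely, \eqref{eq:floor} and \eqref{eq:scaled} give $F_k-F_{k+1}\ge c\varepsilon^2F_{k+1}^{2-2/N}$ for $k\ge k_0$. So at most $1+C\varepsilon^{-2}\delta^{-(N-2)/N}$ of these $F_k$ lie in $(\delta/2,\delta]$. Summing over dyadic values of $\delta$ yields $F_k=O(k^{-N/(N-2)})$ for fixed $\varepsilon$. By \eqref{eq:growth}, the distance to the minimizer is $O(k^{-1/(N-2)})$.

The starting points for which $0$ is a good index form an open set. This set contains $(\varepsilon\xi^\circ(s),t^\circ(s))$ for small $s>0$, which proves the third point of the theorem. If \eqref{eq:KL} held at the minimizer with an exponent below $1-1/N$, the result of \cite{FGP} would give these runs a faster rate. This completes the first point.

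\emph{Step 3: the start $x^0=0$.} We show that the images settle before the translations have time to move. For a small $\eta'>0$, let
\[
U=\{t:\ \eta'/2<t_1<\eta',\ \norm{(t_2,\dots,t_p)}<\eta't_1\}.
\]
Let $t^0\in U$ and $K=\lceil1/\varepsilon\rceil$. Since $F_0=\kappa\norm b^2$, we have $\sum_k\Delta_k^2\le C\varepsilon^2$. Hence $\norm{t^k-t^0}\le C\sqrt\varepsilon$ for all $k\le K$, and $\Delta_k\le C\varepsilon^{3/2}$ for some $k<K$. For this $k$, the convexity of $L$ in $x$ and the second inequality in \eqref{eq:descent} give
\[
F_{k+1}\le F(\xi^\circ(s_0),t^{k+1})+C\Delta_k/\varepsilon\le C\big(\norm{t^{k+1}-t^\circ(s_0)}+s_0^{N/2}\big)^2+C\sqrt\varepsilon ,
\]
where we used $P(\xi^\circ(s_0),\cdot)=0$. As $t^\circ(s)=(s,0,\dots,0)+O(s^2)$, we get
\[
F_{k+1}\le C\eta'^2s_0^2+C\sqrt\varepsilon,\qquad|s_{k+1}-s_0|\le C\sqrt\varepsilon .
\]
Choose $\eta'$ small in terms of $\eta$, and then $\varepsilon_0$ small in terms of $\eta'$. For $\varepsilon\le\varepsilon_0$ the index $k+1$ is good, and Step 2 proves the second point.
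\end{proof}

\subsection{Size of the exponent}

Suppose that $n\ge2500\,p$, and take $M=\lfloor\sqrt{n/p}/50\rfloor$, so that $M\ge\sqrt{n/p}/100$. The left-hand side of \eqref{eq:size} is at most $50M\sqrt p\le\sqrt n$. Theorem \ref{th:lower} then gives $N\ge(n/(1000\,p))^p$ for every odd $l\ge3+p/2$.

For the Keys kernel with translations or affine transformations, Theorem \ref{th:upper} applies with $D=6$. For $p\le n$ we have $\binom{n+2p}p\le(3\mathrm e\,n/p)^p$, hence $\bar N\le(200\,n/p)^p$. This proves \eqref{eq:main}. The polynomial approximation of homographies used in \cite{PV} is covered by Theorem \ref{th:upper} with $D=12$.

The exponent is already very large at the image sizes used in \cite{PV}. With $M=4$, five views of $128\times128$ pixels give $N=2\cdot192^4>10^9$. Eleven views of $256\times256$ pixels give $N=2\cdot192^{16}>10^{36}$.

In particular, no bound $O(k^{-\alpha})$ on the registration error holds with $\alpha>0$ independent of the image size, even for $p=1$. The objective gap is $o(1/k)$ under the assumptions of Theorem \ref{th:upper}, but no bound $O(k^{-1-\alpha})$ holds with such an $\alpha$.

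\subsection{Scope and limitations}

The slowness is not caused by the Huber term or by the Gauss--Newton update. The proof uses only \eqref{eq:descent}, so the third point of Theorem \ref{th:lower} holds for any method satisfying these two inequalities with fixed constants.

It is not caused by the small box either. For small $\eta$ and $\varepsilon$, the runs of the second point stay in $[-h/2,h/2]^p$, by Step 3 and \eqref{eq:growth}. Along them, $\nabla_t\sum_jQ_j=O(\varepsilon^2)$ by \eqref{eq:F} and Proposition \ref{prop}, so every trial increment is $O(\varepsilon^2)$. The bounds $\pm h$ are never active, and enlarging them does not change these runs.

On the other hand, the data are specially constructed, their foregrounds need not be sparse, and we make no claim that typical images behave in this way. The rates are asymptotic, and we have not estimated their constants. For wavelet priors, our examples need masks. Finally, the isotropic total variation is not polyhedral, and neither theorem covers it.

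\section{Conclusion}\label{sec:conclusion}

For polyhedral priors and cubic interpolation of translations, the convergence theorem of Puy and Vandergheynst can be supplemented with a rate $k^{-1/(N-2)}$. When $n\ge2500\,p$, the worst-case value of $N^{1/p}$ is $n/p$ up to an absolute factor. A substantially better guarantee must therefore rest on assumptions about the scene or the measurements. It remains open whether generic data admit an exponent independent of $n$ and $p$, and whether the lower bound persists for identity sensing with a Haar prior.

\appendix
\section{Proof of Theorem \ref{th:upper}}\label{app}

We first treat a polynomial that is quadratic in most of its variables. Applied directly, the degree count of \cite{EL} would lose a factor $2^n$. We avoid this loss by passing to the graph of $\nabla_tg$, on which all partial derivatives become affine in the first group of variables.

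\begin{lemma}\label{lem:poly}
Let $g(u,t)$ be a polynomial on $\mathbb C^n\times\mathbb C^p$, of degree at most $2$ in $u$ and at most $D'$ in $t$, where $D'\ge1$. Put $N=1+(2D')^p\binom{n+2p}p$. Then $|g-g(w^*)|^{1-1/N}\le C\norm{\nabla g}$ near every point $w^*$.
\end{lemma}

\begin{proof}
We may assume that $g$ is not constant and that $\nabla g(w^*)=0$. Let $q=n+p$. Let $V$ be the closure in $\mathbb P^{n+p}\times\mathbb P^p$ of the graph
\[
V_0=\{((u,v),t):v=\nabla_tg(u,t)\}\simeq\mathbb C^q .
\]
In the embedding defined by $H=\mathcal O(1,D')$, the ambient product has degree $D'^p\binom{n+2p}p$. The $p$ equations of $V_0$ extend to sections of $H^{\otimes2}$, and $V$ is an irreducible component of their common zero set. The refined B\'ezout inequality \cite[Example 8.4.2]{Ful} bounds the sum of the degrees of the components of an intersection by the product of the degrees. It gives $\deg_HV\le N-1$.

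The functions $\partial_{u_i}g$ and $v_i$ extend to $q$ sections of $H$. They define a non-zero ideal sheaf $\mathcal J$ on $V$, which on $V_0$ is the ideal of the partial derivatives of $g$. Let $\pi\colon Y\to V$ be the normalized blow-up of $\mathcal J$. Write $\mathcal J\mathcal O_Y=\mathcal O_Y(-E)$, where $E=\sum_ia_iE_i$ with prime divisors $E_i$.

The classes $H_1=\pi^*H$ and $H_2=H_1-E$ are globally generated. Their sum is ample, since the induced map $Y\to V\times\mathbb P^{q-1}$ is finite. Therefore
\[
N-1\ge H_1^q\ge H_1^q-H_2^q=\sum_ia_i\sum_{k=0}^{q-1}\big(E_i\cdot H_1^k\cdot H_2^{q-1-k}\big).
\]
The intersection numbers are non-negative integers. For each $i$, one of them is positive, because $E_i\cdot(H_1+H_2)^{q-1}>0$. Hence $a_i\le N-1$.

Suppose that $w^*\in\pi(E_i)$. The gradient of $g$ vanishes on the irreducible variety $\pi(E_i)\cap V_0$, so $g=g(w^*)$ there. Thus $\tilde g=(g-g(w^*))\circ\pi$ vanishes along $E_i$. At a general point of $E_i$, both $Y$ and $E_i$ are smooth, and the chain rule shows that the derivatives of $\tilde g$ vanish to order at least $a_i$. So $\tilde g$ vanishes to order at least $a_i+1$. Note that $(N-1)(a_i+1)\ge Na_i$.

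Take a neighborhood of $w^*$ in $V_0$ that avoids the other sets $\pi(E_i)$. Above it, the quotient of $\tilde g^{N-1}$ by the $N$-th power of a local equation of $E$ has no pole along any divisor. It is regular, since $Y$ is normal. The modulus of a local equation of $E$ is locally comparable to $\norm{\nabla g}\circ\pi$. As $\pi$ is proper, $|g-g(w^*)|^{N-1}\le C\norm{\nabla g}^N$ near $w^*$.
\end{proof}

We now prove \eqref{eq:KL}, with $N=\bar N$, at a point $w^*=(x^*,t^*)$ of $\operatorname{dom}L$.

\emph{Reduction to a polynomial.} The domain of $f$ is covered by the relative interiors of finitely many closed polyhedra $R_x$ on which $f$ is affine. The box $\Theta$ is covered by the relative interiors of its faces $R_t$. Each $R_t$ is a finite union of closed sets on which $\A(t)$ equals a fixed polynomial matrix. The interiors $O$ of these sets, taken in the affine hull of $R_t$, have a dense union, so their closures cover $R_t$. On $\bar O$, the matrix $\A$ and its polynomial expression have the same values and, by continuity, the same derivatives along $R_t$.

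Thus every $w\in\operatorname{dom}L$ lies in one of finitely many closed sets $R_x\times\bar O$, and also in the relative interior of the corresponding $R_x\times R_t$. If $w$ is close enough to $w^*$, that closed set contains $w^*$. Let $g$ be the polynomial expression of $L$ on this set, regarded as a function on the affine hull of $R_x\times R_t$. Then $L(w)=g(w)$ and $L(w^*)=g(w^*)$. Moreover, every element of $\partial L(w)$ projects to $\nabla g(w)$ on the direction of the hull, because the convex function $f+i_\Theta$ is affine on $R_x\times R_t$. It therefore suffices to prove
\[
|g-g(w^*)|^{1-1/\bar N}\le C\norm{\nabla g}\quad\text{near }w^*.
\]
This is clear unless $\nabla g(w^*)=0$, which we now assume.

\emph{Elimination of the foregrounds.} Choose affine coordinates $(u,u')$ on the hull of $R_x$ such that $x_0$ depends only on $u$, and $u$ has at most $n$ entries. Up to a constant,
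\[
g=\scp{\alpha}{u}+\scp{\alpha'}{u'}+\kappa\norm{a(u,t)+\mathsf Bu'}^2 ,
\]
where $a$ is affine in $u$ and of degree at most $D$ in $t$. The matrix $\mathsf B$ is constant, since the transformations act only on $x_0$. Let $\Pi$ be the orthogonal projector onto the range of $\mathsf B$, and define
\[
\beta=\Pi(a+\mathsf Bu')-\Pi(a+\mathsf Bu')\big|_{w^*}.
\]
Since $\nabla_{u'}g(w^*)=0$, we have $\nabla_{u'}g=2\kappa\mathsf B^\T\beta$. Consequently $g_0=g-\kappa\norm\beta^2$ does not depend on $u'$. It has degree at most $2$ in $u$ and at most $2D$ in $t$.

As $\beta$ lies in the range of $\mathsf B$, we have $\norm\beta\le C\norm{\mathsf B^\T\beta}\le C\norm{\nabla g}$. Hence $\norm{\nabla g_0}\le\norm{\nabla g}+C\norm\beta\le C\norm{\nabla g}$ near $w^*$. We apply Lemma \ref{lem:poly} to $g_0$ with $D'=2D$, adding dummy variables if necessary. Near $w^*$, it gives
\[
|g-g(w^*)|\le|g_0-g_0(w^*)|+\kappa\norm\beta^2\le C\norm{\nabla g}^{\bar N/(\bar N-1)}+C\norm{\nabla g}^2\le C\norm{\nabla g}^{\bar N/(\bar N-1)} .
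\]
This proves \eqref{eq:KL}, and with it Theorem \ref{th:upper}.\qed

\end{document}
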